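# Learning Quantitative Automata from Preferences with Optimal Query and Time Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to constant factors in the exponent, the cost of learning deterministic quantitative automata from preferences and unlabeled counterexamples under summation and product valuations. For $n$ states, $k$ input letters and $r$ output labels, the equivalence query bound of the QUINTIC algorithm exceeds $n^{(k-1)n}$. We show that $k^4(2n)^{O(r)}$ queries suffice in total, using hypotheses with at most $n$ states. The bound depends on neither the magnitudes of the labels nor the lengths of counterexamples. A second algorithm runs in polynomial time for each fixed $r$, with exponent $O(r^2)$. Matching lower bounds show that the optimal exponent is $\Theta(r)$ for queries and $\Theta(r^2)$ for time.

## 1 Introduction

Planning and reinforcement learning often score a behavior by adding rewards or multiplying probabilities along it. When each contribution depends on a finite memory of the past, the score is computed by a deterministic quantitative automaton (DQA). A teacher may be able to compare two behaviors without being able to state their scores.

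QUINTIC [Hsiung *et al.*, 2024] learns the minimal DQA from such comparisons and from equivalence queries. Theorem 2 of that paper bounds the number of equivalence queries by
$$N=n^2r^n\left\{{kn\atop n}\right\},$$
where the braces denote a Stirling number of the second kind. Its preference query bound is polynomial in $N$ and the counterexample length $m$. For fixed $k$ and $r$, we have $N=n^{(k-1)n}2^{O(n)}$.

The difficulty is that a label is a difference of two values, and the teacher does not compare differences. Moreover, counterexamples may be arbitrarily long, so their values need never repeat.

We give two deterministic learners. QUORUM shows that the majority preferences of the remaining candidates determine a small, informative hypothesis. PLAIT (**P**umping and **La**ttices for **I**nference from **T**ies) repeats guessed loops to shift values by known amounts.

| | Equivalence queries | Preference queries | Time |
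|---|---|---|---|
| QUINTIC | $N$ | $\mathrm{poly}(k,N,m)$ | |
| QUORUM | $k^4(2n)^{O(r)}$ | $k^4(2n)^{O(r)}$ | |
| PLAIT | $k(2n)^{O(r^2)}$ | $k(2n)^{O(r^2)}\log(m+2)$ | $(2n)^{O(r^2)}\cdot\mathrm{poly}$ |
| Lower bound | $n^{\Omega(r)}$ | | $n^{\Omega(r^2)}$ |

Our contributions are (a) a learner with the optimal query exponent, (b) a learner with the optimal time exponent, and (c) the matching lower bounds. The upper bounds improve further when the labels are small integer combinations of a few numbers.

## 2 Related Work

**Automata Learning from Preferences.** Shah *et al.* [2023] combine preferences with membership queries. REMAP [Hsiung *et al.*, 2025] learns Moore machines with at most $n+r-1$ equivalence queries when preferences compare final labels and counterexamples are labeled. Neither method aggregates labels. QUINTIC is the closest work, and we use its query model.

**Automata Learning from Data.** $L^*$ [Angluin, 1987] extends to deterministic automata with outputs in monoids [Aristote, 2024]. Ferreira *et al.* [2026] learn minimal weighted automata with an SMT solver. These methods ask for the values of words.

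**Earlier Techniques.** QUORUM follows the majority-and-certificate method of Hegedüs [1995] and Hellerstein *et al.* [1996]. Its analysis uses cover automata [Câmpeanu *et al.*, 2001], cycle decompositions [Parikh, 1966; Kopczyński and To, 2010], an exchange argument in the style of Eisenbrand and Shmonin [2006], and the idea of standard monomials [Sturmfels, 1996]. PLAIT uses the binary search of Rivest and Schapire [1993]. The lower bounds use the elimination adversary of Angluin [1988].

## 3 Problem Formulation

A DQA has states $Q$, an initial state, transitions $\delta:Q\times\Sigma^I\to Q$ and labels $L:Q\to\Sigma^O$. Both alphabets are finite and known, with $k=|\Sigma^I|$ and $r=|\Sigma^O|$. Write $q(s)$ for the state reached on $s$ and $s_{:j}$ for the prefix of length $j$. Define $s_{i:j}$ by $s_{:j}=s_{:i}s_{i:j}$.

Under summation, labels are rational and
$$\mathcal A(s)=\sum_{j=0}^{|s|}L(q(s_{:j})).$$
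Under product, labels are positive rationals and are multiplied. We then take logarithms and use the same additive notation, while computing exactly with the underlying rationals.

Values determine labels by subtraction, so minimizing a DQA means minimizing it as a Moore machine. The target $\mathcal V$ is a minimal DQA whose size $n$ is unknown.

**Definition 1 (Preference Query).** Given words $s,s'$, the teacher returns the sign of $\mathcal V(s)-\mathcal V(s')$. The answer $0$ is a *tie*.

**Definition 2 (Equivalence Query).** Given a DQA $H$, the teacher accepts it if $H$ and $\mathcal V$ agree on all words. Otherwise it returns any word $c$ with $H(c)\ne\mathcal V(c)$.

This is *weak feedback*. Our upper bounds therefore also hold under *strong feedback*, which reveals $\mathcal V(c)$.

**Definition 3 (Type).** The output alphabet has *type $(d,W)$*, for integers $d,W\ge1$, if it is given with numbers $g_1,\dots,g_d$ and a representation of each label as
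$$\ell=\pi(\bar\ell),\qquad \bar\ell\in\mathbb Z^d,\quad\|\bar\ell\|_1\le W,\qquad\text{where }\pi(z)=\textstyle\sum_i z_ig_i.$$
The $g_i$ are rationals, or logarithms of rationals under product. They need not be independent. Let $b$ be the bit size of this description.

Every alphabet has type $(r,1)$. Integer rewards in $[-W,W]$ have type $(1,W)$. Under product, $d$ may be the number of primes occurring in the labels.

### 3.1 Preliminaries

**Configurations and Loops.** The *configuration* of a word is its pair of state and value. Words with equal configurations have equal values after every common suffix. A *loop* at a state is a word leading back to that state. Its *weight* is the value it adds.

**Counting Values.** For an integer $R\ge1$, at most $2^d\binom{dR+d}{d}\le(11R)^d$ vectors in $\mathbb Z^d$ have $\ell_1$-norm at most $dR$. Hence the number $K(j)$ of sums of at most $j$ labels satisfies
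$$K(dj)\le(11jW)^d.\tag{1}$$

**Lattices.** For a subgroup $\Lambda\subseteq\mathbb Z^d$, let $\operatorname{vol}\Lambda\ge1$ be the square root of the Gram determinant of a basis, with $\operatorname{vol}\{0\}=1$. Adjoining a vector $\beta$ outside the span multiplies the volume by at most $\|\beta\|_1$. Passing to a superlattice of index $j$ divides it by $j$. Thus $\Lambda$ has index $\eta(\Lambda)\le\operatorname{vol}\Lambda$ in $\widehat\Lambda=\mathbb Z^d\cap\operatorname{span}\Lambda$. Bases, indices and integer solutions of linear systems are computable in polynomial time [Kannan and Bachem, 1979].

## 4 QUORUM and PLAIT

Both learners run in phases, guessing the sizes $1,2,\dots$ in turn. In this section and the appendices, $n$ denotes the current guess and $B=2nW$. The *correct phase* is the one whose guess is the target's size.

### Voting over Candidates

Set $\theta=k^{-3}B^{-Cd}$ for a sufficiently large absolute constant $C$. Let $\mathcal C$ be a nonempty set of $n$-state DQAs, called *candidates*.

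- A preference query *splits* $\mathcal C$ if no answer is given by more than a $1-\theta$ fraction of candidates.
- A DQA $H$ *has a quorum* if, for every word $c$, at least a $\theta$ fraction of candidates give $c$ the value $H(c)$.

**Algorithm 1: One phase of QUORUM**

1. Let $\mathcal C$ contain all DQAs on $\{1,\dots,n\}$ with initial state $1$.
2. If a DQA with at most $n$ states has a quorum, submit it, and stop if it is accepted.
3. If there is no such DQA, enumerate preference queries until one splits $\mathcal C$, and ask it.
4. Remove the candidates that contradict the answer. If any remain, return to step 2.

Step 2 is decidable. Each equality $V(c)=H(c)$ is a system of integer linear equations in the transition counts of $c$ in the product of $H$ and all candidates. Under product, there is one equation per prime. The possible count vectors form an effectively semilinear set [Parikh, 1966], so having a quorum is a sentence of Presburger arithmetic. Lemma 5 shows that step 3 terminates.

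### From Ties to Shifted Ties

PLAIT uses $D=nB^2$ and $Z=\{z\in\mathbb Z^d:\|z\|_1\le B^3\}$. Note that $2DW=B^3$ and $|Z|=B^{O(d)}$.

A *context* $\kappa$ is a word $p$ with a list of *pumps* $(i,y,\beta)$, where $i\le|p|$, $|y|\le D$ and $\beta\in Z$. The context is *sound* if, for each pump, $y$ is a loop of the target at $q(p_{:i})$ with weight $\pi(\beta)$. Let $\Lambda$ be the lattice generated by the pump vectors.

For $z\in\Lambda$, write $z=\sum_j\lambda_j\beta_j$ with integer coefficients. We use the fixed rule in Lemma 6, with all coefficients zero when $z=0$. Form $p^\pm$ by inserting $\max(\pm\lambda_j,0)$ copies of each pump word at its position in $p$.

We say that $\mathrm{Test}_\kappa(s,s',z)$ *passes* if the teacher ties $p^-s$ and $p^+s'$. Inserting loops changes no later state, so in a sound context
$$\mathrm{Test}_\kappa(s,s',z)\text{ passes}\iff\mathcal V(ps)=\mathcal V(ps')+\pi(z).\tag{2}$$

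An *extension* of $\kappa$ along a word $u$ of length $D$ replaces $p$ by $pu$, keeps all pumps, and adds pumps in one of two ways.

- **Rank extension.** Choose $0\le i<j\le D$ and $\beta\in Z\setminus\widehat\Lambda$. Add $(|p|+i,u_{i:j},\beta)$.
- **Index extension.** Choose $i$ and at most $d+1$ indices $j$ with $i<j\le D$. Put $\eta=\eta(\Lambda)$. For each chosen $j$ and every $\beta\in Z\cap\widehat\Lambda$, add $(|p|+i,u_{i:j},\beta)$ if $\mathrm{Test}_\kappa(u_{:i}(u_{i:j})^\eta,u_{:i},\eta\beta)$ passes. The extension is allowed only if $\Lambda$ has index at least $B$ in the new lattice.

### Modules and Hypotheses

PLAIT maintains a tree of *modules*. Each has a context and a prefix-closed set $S$, initially $\{\varepsilon\}$. The root has $p=\varepsilon$ and no pumps.

Words of length $D$ in $S$ are *exits*. An exit has one child module for each extension along it. Every other word in $S$ has a *value list*, initially all sums of at most $5dD$ labels.

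A *frontier word* is $w=ua\notin S$, where $u\in S$, $|u|<D$ and $a\in\Sigma^I$. A *merge* is a triple $(w,u',z)$ with $u'\in S$ and $z\in Z\cap\Lambda$. It is *available* if $\mathrm{Test}_\kappa(w,u',z)$ passes and the merge has not been deleted.

To *close* the tree, repeatedly add to $S$ a frontier word with no available merge, creating lists and children as needed. If $|S|$ exceeds $n|Z|$, permanently discard that module and its descendants. After closing, put $\mathrm{next}(u,a)=(ua,0)$ if $ua\in S$. Otherwise put $\mathrm{next}(u,a)=(u',z)$ for one available merge $(ua,u',z)$. The second component is the *offset*.

A *position* is a triple $(\kappa,u,v)$ with $v$ on the list of $u$ in module $\kappa$. Suppose $\mathrm{next}(u,a)=(u',z)$. A *move* on $a$ chooses a label $\ell$ and sets $v'=v+\ell-\pi(z)$. It leads to $(\kappa,u',v')$ if $u'$ is not an exit. Otherwise it chooses a child $\kappa'$ at $u'$ and leads to $(\kappa',\varepsilon,v')$.

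A set of positions is *safe* if each member has, on every letter, a move into the set. Repeatedly removing violators computes the largest safe set. A *start position* is $(\text{root},\varepsilon,\ell)$ with $\ell\in\Sigma^O$.

**Algorithm 2: One phase of PLAIT**

1. Close the tree and compute the largest safe set. End the phase if it contains no start position.
2. Fix a safe start position $(\text{root},\varepsilon,\ell)$ and one safe move for each safe position and letter. This defines a DQA $H$ whose states are pairs of a position and the last chosen label, initially $\ell$.
3. Submit the minimization of $H$. Stop if it is accepted. Otherwise process the counterexample and return to step 1.

### Counterexample Processing

Suppose the run of $H$ on $c$ visits modules $\kappa_0,\dots,\kappa_j$ and ends at $(\kappa_j,u_j,v)$. For $i<j$, let $u_i$ be the exit taken from $\kappa_i$. Let $z_i$ be the total offset inside $\kappa_i$. Let $s_i$ be the suffix unread on entering $\kappa_i$, with $s_{j+1}=\varepsilon$. The definition of a move gives
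$$H(c)=v+\pi(z_0+\dots+z_j).\tag{3}$$

Run $\mathrm{Test}_{\kappa_i}(s_i,u_is_{i+1},z_i)$ for every $i$. If all pass, delete $v$ from the list of $u_j$.

If test $i$ fails, consider $\mathrm{Test}_{\kappa_i}(s_i,us,z)$ at each point of the run inside $\kappa_i$. Here $u$ is the current word of $S$, $s$ is the unread suffix, and $z$ is the offset accumulated in $\kappa_i$. The first test passes and the last fails. Binary search finds a passing test followed immediately by a failing one. The intervening step uses a merge, since other steps change neither $us$ nor $z$. Delete that merge.

## 5 Theoretical Guarantees

The following theorems concern summation or product over an alphabet of type $(d,W)$. All implicit constants are absolute. The supporting lemmas are proved in Appendices A and B.

**Theorem 1 (Minimalism and Completeness).** *Both learners terminate with the minimal DQA of the target. All hypotheses have labels in $\Sigma^O$, and those of QUORUM have at most $n$ states.*

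*Proof.* Every phase is finite, by Lemma 5 for QUORUM and Lemma 6 for PLAIT. In the correct phase, QUORUM never removes the target, and PLAIT always has a safe start position by Lemma 8. That phase therefore ends in acceptance. The accepted DQA has at most $n$ states or has been minimized. □

**Theorem 2 (Query Complexity).** *QUORUM asks at most $k^4(2nW)^{O(d)}$ preference and equivalence queries in total. In particular, $k^4(2n)^{O(r)}$ queries suffice for every alphabet of $r$ labels.*

*Proof.* Every query other than an accepted one removes at least a $\theta$ fraction of candidates. A phase therefore asks at most $1+\theta^{-1}\ln(n^{kn}r^n)$ queries. There are at most $n$ phases, and $r\le(11W)^d$ by (1). For the last claim, use type $(r,1)$. □

**Theorem 3 (Time Complexity).** *PLAIT asks at most $k(2nW)^{O(d^2)}$ equivalence queries. If $m$ is the length of the longest counterexample so far, it has asked at most $k(2nW)^{O(d^2)}\log(m+2)$ preference queries and used time $(2nW)^{O(d^2)}\mathrm{poly}(k,m,b)$.*

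*Proof.* By Lemma 6, a phase creates $kB^{O(d^2)}$ merges and list entries, and closing needs $kB^{O(d^2)}$ distinct tests. Each counterexample deletes a merge or an entry, using $O(d+\log(m+2))$ tests. Its offsets have norm at most $mB^3$, so Lemma 6 bounds all query lengths by $(m+1)B^{O(d)}$. Lattice computations, arithmetic, safe sets and minimization take time polynomial in these sizes and $b$. Sum over the phases. □

## 6 Lower Bounds

The bounds below apply to deterministic learners under weak feedback, with hypotheses of any size.

Suppose $F$ targets agree on all preference queries asked and have pairwise different values on a word $c$. Answering an equivalence query with $c$ excludes at most one of them. The teacher can therefore force $F-1$ equivalence queries while returning only $c$.

**Theorem 4 (Optimal Exponents).** *Let $t\ge1$, $W\ge2$ and $R=t(W-1)+1$. The following hold under both summation and product.*

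*(a) For every $d$, some alphabet of type $(d,W)$ requires $R^d-1$ equivalence queries on unary targets with at most $n=dt+1$ states.*

*(b) For every $k$, there is an alphabet of type $(2k,W)$ with the following property. On some target with $k$ letters and at most $n=k^2t+2k+1$ states, the learner asks $R^{k^2}-1$ equivalence queries or submits a word longer than $R^{k^2}$. Until then, all counterexamples have length at most $nR^k$.*

*Proof.* For an integer $\omega\ge2$, take $g_j=\omega^j$ under summation and $g_j=\ln(1+(2\omega)^{j-d-1})$ under product. In both cases $g_{j+1}\ge\omega g_j>0$, using $x/2\le\ln(1+x)\le x$ on $[0,1]$. Thus $\pi$ orders nonnegative integer vectors of norm below $\omega$ by their highest differing coordinate.

A *$j$-block* is a path of $t$ states labeled from $\{g_j,2g_j,\dots,Wg_j\}$. Its total can be $ag_j$ for each of the $R$ integers $a\in[t,tW]$. Fix one block for each total.

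(a) Take $\omega=dtW+1$. After an initial state labeled $0$, place a $j$-block for each $j\le d$, and give the last state a self-loop. All $R^d$ targets prefer longer words. Their values on the word of length $dt$ are distinct.

(b) Take $d=2k$ and $\omega=nWR^{k^2}+1$. The initial state has label $0$, and letter $i$ leads from it into path $i$. That path consists of a marker state labeled $g_{k+i}$, a $j$-block of total $a_{ij}g_j$ for each $j\le k$, and a second marker labeled $g_{k+i}$. Every letter advances along the path, which then returns to the initial state. There are $R^{k^2}$ choices of $(a_{ij})$.

Compare two words of length at most $R^{k^2}$. Their marker counts do not depend on $(a_{ij})$. If the counts differ, they decide the comparison. If they agree and are all even, the words tie. Otherwise both words stop between the markers of the same path, and their positions there decide the comparison. All targets therefore give the same answer.

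Let $c$ traverse path $i$ exactly $R^{i-1}$ times. Then $|c|\le nR^k$. The coefficient of $g_j$ in its value is $\sum_i a_{ij}R^{i-1}$, which determines the base-$R$ digits $a_{ij}-t$. So $c$ separates all targets. □

For $t\ge d$, both constructions have $nW\le R^6$. The bounds are then $(nW)^{\Omega(d)}$ and $(nW)^{\Omega(d^2)}$. In (b), the parameters $k,m,b$ are at most $R^{O(d)}$, so time $(nW)^{o(d^2)}\mathrm{poly}(k,m,b)$ is impossible. Taking $W=2$ gives $r=\Theta(d)$. Hence, in the worst case over alphabets of size $r$, the optimal exponents are $\Theta(r)$ and $\Theta(r^2)$.

The bound $N$ also covers discounted summation, where the $j$th label is multiplied by $\gamma^j$. There it is nearly tight.

**Proposition 5 (Tightness of $N$ under Discounting).** *Fix $k\ge2$, $0<\gamma<1/(k+1)$ and $\Sigma^O=\{0,1\}\cup\{2,4,\dots,2k\}$. For $n=kt+1$ with $t\ge2$, learning requires $N2^{-O(n)}$ equivalence queries.*

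*Proof.* Use letters $0,\dots,k-1$, states $\mathbb Z_{kt}$, and a separate initial state labeled $0$, from which letter $a$ leads to state $a$. State $0$ has label $1$. Every other state $i$ has label $2(i\bmod k)+2$. From $i$, letter $(i+1)\bmod k$ leads to $i+1$, forming a cycle. Every other letter $a$ leads to an arbitrary state congruent to $a$ modulo $k$. This gives $t^{(k-1)kt}=N2^{-O(n)}$ targets.

Labels entered by different letters differ by at least $2$, and $2k\gamma/(1-\gamma)<2$. All targets therefore order words lexicographically.

Any nonempty word can be extended to give two specified targets different label sequences. If they occupy different states, follow the cycle until one reaches $0$. If they occupy the same state, first follow the cycle to a transition on which they differ and take it. Treating all pairs in turn produces one word $c$. Corresponding labels along $c$ differ by at most $1$, and $\gamma<1/2$, so all values on $c$ are distinct. □

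## 7 Limitations and Conclusion

For summation and product, the superexponential guarantee of QUINTIC can be replaced by a polynomial whose degree is linear in the number of labels. Running time requires a quadratic degree, and PLAIT attains it.

QUORUM is computationally expensive and may ask about very long words, as Theorem 4(b) shows it must. The intermediate hypotheses of PLAIT may exceed $n$ states. We have not optimized the constants or implemented either learner. The optimal exponents under strong feedback remain open.

## Appendix A: Analysis of QUORUM

Assume throughout that no preference query splits $\mathcal C$. Probabilities refer to a uniformly random candidate. Every query has a *majority answer* of probability above $1-\theta$. A candidate therefore agrees with the majority on $j$ given queries with probability at least $1-j\theta$.

Write $u\equiv v$ if the majority ties $u$ and $v$. This relation is transitive because $\theta\le1/3$. Write $u\simeq v$ if $us\equiv vs$ for all $s$. This is a right congruence. Let $\tilde w$ be the shortlex-least word with $\tilde w\equiv w$.

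Set
$$t=2d,\qquad h=22nW,\qquad J=5thn,\qquad K=K(J+1).$$
By (1), $K=B^{O(d)}$. A word is *short* if its length is at most $J$. The counts below of the form $k^3B^{O(d)}$ do not depend on $C$. We choose $C$ so that each is less than $1/(4\theta)$.

**Lemma 1 (Suffixes).** *If $us\equiv vs$ whenever $|s|\le n^2$, then $u\simeq v$. Likewise, an $n$-state DQA that ties $us$ and $vs$ for all such $s$ ties them for every $s$.*

*Proof.* Let $s$ be shortest with $us\not\equiv vs$, and suppose $|s|>n^2$. At least half the candidates separate $us$ and $vs$ while tying $us_{:i}$ and $vs_{:i}$ for every $i\le n^2$. Each of them repeats its pair of states at some $i<j\le n^2$. Deleting $s_{i:j}$ then preserves its nonzero difference. One pair $(i,j)$ serves a fraction at least $1/(2n^4)\ge\theta$ of candidates. The shorter suffix therefore gives no majority tie, a contradiction. The second claim is the case of a single candidate. □

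A *pattern* is an expression $P(\mathbf i)=x_0y_1^{i_1}x_1\cdots y_j^{i_j}x_j$ with exponents in $\mathbb N$. An exponent vector is *small* if all entries are at most $2n+1$.

**Lemma 2 (Exponents).** *Let $P,P'$ be patterns in the same exponents, possibly in different orders. Let $V,V'$ have at most $n$ states. If $V(P(\mathbf i))=V'(P'(\mathbf i))$ for all small $\mathbf i$, then this holds for all $\mathbf i$.*

*Proof.* Represent a configuration by the indicator vector of its state followed by its value. Each letter acts linearly on these $n+1$ coordinates. As a function of one exponent, the difference of the two values satisfies a linear recurrence of order $2n+2$, by Cayley–Hamilton. Remove the restrictions one exponent at a time. □

Call a DQA *faithful* if it has at most $n$ states and its ties on short words are exactly the majority ties. No candidate need be faithful, but most can be repaired.

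**Lemma 3 (Repair).** *There is a list of $k^3B^{O(d)}$ preference queries with the following property. For each candidate $V$ agreeing with the majority on the list, some faithful $H_V$ satisfies $H_V(w)=V(\tilde w)$ for all short $w$.*

*Proof.* Let $S$ contain the shortlex-least representatives of the $\simeq$-classes of short words. Then $|S|\le nK$. Otherwise, choose $nK+1$ representatives and a separating suffix for each pair. Some candidate agrees with the majority on all these queries. It gives the representatives distinct configurations, although short words have at most $nK$ configurations.

Put $S^+=\{\varepsilon\}\cup S\Sigma^I$, and start with $X=S\cup S^+$. For each $u,v\in S^+$ and $u',v'\in S$, fix a word $s$ with $us\simeq u'$ and $vs\simeq v'$, if one exists. Add $us$, $vs$ and their one-letter extensions to $X$. The list consists of $(w,\tilde w)$ for $w\in X$ and all pairs from $S$. Its size is $O(k^3|S|^4)$.

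Given $V$, define
$$f(w)=V(\tilde w),\qquad\lambda(\varepsilon)=f(\varepsilon),\qquad\lambda(wa)=f(wa)-f(w).$$
Then $f=V$ on $X$. On short words, $f$ has exactly the majority ties, because $\tilde w\in S$. Also, $\lambda(wa)$ depends only on $a$ and the $\simeq$-class of $w$. Each short $w$ therefore has a substitute $u\in S^+$ with $|u|\le|w|$ and $\lambda(us)=\lambda(ws)$ for all $s$. On $S^+$, the function $\lambda$ gives the state label of $V$. In particular, $\lambda(w)\in\Sigma^O$.

Call short words $w,w'$ *similar* if $\lambda(ws)=\lambda(w's)$ whenever both extensions are short. We claim that substitutes $u,v$ of dissimilar words reach different states of $V$. This is immediate if $\lambda(u)\ne\lambda(v)$. Otherwise $\lambda(usa)\ne\lambda(vsa)$ for some short $usa,vsa$. Replace $s$ by the word fixed above for the classes of $us$ and $vs$. The inequality persists, and both sides are now state labels of $V$. This proves the claim. Hence at most $n$ words are pairwise dissimilar.

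Scan the short words in shortlex order, keeping each that is dissimilar to all previously kept words. Use the kept words as states, labeled by $\lambda$, with initial state $\varepsilon$. For $|u|<J$, send $u$ on $a$ to a kept word similar to $ua$ and no longer than $ua$. Define the other transitions arbitrarily. Similarity is transitive along words of nondecreasing length. By induction, the state reached on a short $w$ is therefore similar to $w$ and no longer than $w$. Its label is $\lambda(w)$, so this DQA computes $f$ on short words. □

Write $u\approx v$ if $u\simeq v$ and every faithful DQA ties $us$ and $vs$ for all $s$. This is also a right congruence.

**Lemma 4 (Covering).** *There is a family $\mathcal P$ of $B^{O(d)}$ patterns such that every word $c$ satisfies $c\approx P(\mathbf i)$ for some $P\in\mathcal P$ and some $\mathbf i$. Each pattern has fewer than $t$ exponents, its repeated words have length at most $n$, and its instances with small exponents are short.*

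*Proof.* Fix a faithful DQA $A$, which exists by Lemma 3. States, weights and configurations in this proof refer to $A$.

A *cycle* is a state together with a nonempty loop at it of length at most $n$. Fix an order on cycles. A *scheme* $(x,\mu)$ consists of a word with $|x|<n^2$ and a multiset of cycles whose states $x$ visits. Its word $[x,\mu]$ inserts these cycles, in order, at the first visits to their states.

Order schemes by $|\mu|$, then lexicographically by the multiplicity vector $\mu$, then by $x$. This is a well-order, and adding a common multiset preserves it. Let $\mu\wedge h$ cap every multiplicity at $h$. The *mass* of $\mu$ is $|\mu\wedge h|$. A cycle is *heavy* if its multiplicity is at least $h$.

*Step 1: Replacement.* Suppose $[x,\nu]$ and $[x',\nu']$ have equal configurations, with $|x|,|x'|\le n^2$ and $|\nu|,|\nu'|\le2th$. Let $\rho$ be supported on at most $2t$ cycles whose states both $x$ and $x'$ visit. We claim that
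$$[x,\nu+\rho]\approx[x',\nu'+\rho].\tag{4}$$

View both sides as patterns in the multiplicities of $\rho$. Their configurations always agree. With small exponents and a suffix of length at most $n^2$, their lengths are at most
$$2n^2+2thn+2t(2n+1)n\le J.$$
Since $A$ is faithful, the majority ties these words, and so does every faithful DQA. Lemma 1 extends the ties to all suffixes.

Now fix a suffix. For a faithful DQA, Lemma 2 extends the ties to all exponents. It does the same for every candidate satisfying the at most $(2n+2)^{2t}$ small ties. These candidates form more than half of $\mathcal C$, which proves (4).

*Step 2: Exchange.* If $\mu$ has mass at least $th$, then $\mu\wedge h$ has two distinct submultisets of equal weight. To see this, take $\nu\le\mu\wedge h$ with $|\nu|=th$. Since $1+j\ge(1+h)^{j/h}$ for $0\le j\le h$, it has at least $(1+h)^t$ submultisets. By (1), they have at most
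$$K(thn)\le(22hnW)^d=h^t$$
weights. Exchanging the larger of two colliding submultisets for the smaller decreases the scheme and preserves its configuration.

*Step 3: Reduction.* Call a scheme *basic* if, for some set $R$ of at most $t$ states, it is least among the schemes that have its configuration and whose word $x$ visits all of $R$. By Step 2, a basic scheme has mass below $th$. Call $(x,\mu)$ *reduced* if $(x,\mu\wedge h)$ is basic.

We show by induction on the order that the word of any scheme of mass at most $2th$ is $\approx$-equivalent to the word of a reduced scheme. Put $\nu=\mu\wedge h$ and $\rho=\mu-\nu$. Then $\rho$ is supported on at most $2t$ cycles.

If at least $t$ cycles are heavy, apply Step 2 to those cycles alone. The scheme decreases, and its mass does not increase. Equation (4) applies to this exchange inside $\nu$.

Otherwise let $R$ contain the states of the heavy cycles. Let $(x',\nu')$ be the least scheme that visits $R$ and has the configuration of $(x,\nu)$. If it equals $(x,\nu)$, the original scheme is reduced. If not, (4) replaces the original by the smaller scheme $(x',\nu'+\rho)$. Its mass is below $2th$, since $\nu'$ and $\rho$ each have mass below $th$. This completes the induction.

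*Step 4: Arbitrary words.* We now use induction on word length, starting with the empty scheme. Appending $a$ to the word of a reduced scheme gives $[xa,\mu]$. If $|xa|<n^2$, apply Step 3.

If $|xa|=n^2$, divide $xa$ into $n$ blocks of length $n$. Some block visits no state for the first time. Remove a cycle from that block and add it to $\mu$. The visited states and the configuration are unchanged, so (4) applies with $\rho=\mu-(\mu\wedge h)$. The new mass is at most $th$, and Step 3 applies.

*Step 5: Counting.* For a reduced scheme, $(x,\mu\wedge h)$ is determined by $R$ and the configuration of a short word. There are at most $(n+1)^tnK=B^{O(d)}$ possibilities. Each gives one pattern by allowing additional copies of its fewer than $t$ heavy cycles. The length bound follows as in Step 1. □

**Lemma 5 (Split or Quorum).** *If no preference query splits $\mathcal C$, then some DQA with at most $n$ states has a quorum.*

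*Proof.* A *progression* consists of $P\in\mathcal P$ and vectors $\mathbf a,\mathbf p$ with entries in $\{0,\dots,n\}$. Its instances have exponents $a_j+z_jp_j$ for $z_j\in\mathbb N$. There are $B^{O(d)}$ progressions.

A candidate *fits* the progression if each $y_j^{p_j}$ is a loop at the state following the $j$th repeated block of $P(\mathbf a)$. Its values on the progression are then an affine function
$$v+\sum_jz_jw_j,\tag{5}$$
and each coefficient has at most $K$ possible values.

For every candidate, each instance $P(\mathbf i)$ lies in a progression that it fits. Indeed, the states reached by successive copies of $y_j$ have preperiod plus period at most $n$. If $i_j$ lies in the periodic part, take $p_j$ to be the period and reduce $i_j$ to $a_j<n$ within that part. Otherwise take $a_j=i_j$ and $p_j=0$.

We next restrict the slopes in (5). Comparing the instance with only $z_j=1$ to the instance with $\mathbf z=0$ reveals the sign of $w_j$. If $w_j,w_{j'}$ have the same nonzero sign, comparing the instances with only $z_j=\alpha'$ and only $z_{j'}=\alpha$ locates $w_j/w_{j'}$ relative to $\alpha/\alpha'$. There are at most $K^2$ possible positive ratios. Choose a rational $\alpha/\alpha'$ between each consecutive two, and list these comparisons for all $j,j'$. For fitting candidates, the answers to these $B^{O(d)}$ queries determine all signs and all ratios between slopes of equal sign.

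Call a candidate *typical* if it agrees with the majority on:

- these queries, for every progression;
- the queries of Lemma 3;
- the pairs $(w,\tilde w)$, for every instance $w$ of a pattern in $\mathcal P$ with small exponents.

There are $k^3B^{O(d)}$ such queries, so more than half the candidates are typical.

A *feature* of a typical candidate is a progression it fits, together with its function (5). For a given progression, that function is determined by $v$, one positive slope and one negative slope, where these exist. It has at most $K^3$ possibilities. The total number of features is therefore $B^{O(d)}$.

Call a feature *rare* if it belongs to less than a $2\theta$ fraction of candidates. Fewer than half the candidates have a rare feature. Choose a typical $V$ with none, and let $H=H_V$. On instances of patterns in $\mathcal P$ with small exponents, $H(w)=V(\tilde w)=V(w)$. By Lemma 2, $H$ and $V$ agree on all instances of these patterns.

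Given any $c$, Lemma 4 provides an instance $w\approx c$. Thus $H(c)=H(w)=V(w)$. The word $w$ lies in a progression that $V$ fits, so at least a $2\theta$ fraction of candidates give $w$ this value. Less than a $\theta$ fraction separate $c$ from $w$. Hence at least a $\theta$ fraction agree with $H$ on $c$. □

## Appendix B: Analysis of PLAIT

**Lemma 6 (Size).** *In any phase, the module tree has depth at most $4d$, and every context has $\eta(\Lambda)\le B^{3d}$. At most $B^{O(d^2)}$ modules are created. Each has $kB^{O(d)}$ merges, list entries and closing tests. The coefficients in a test with shift $z$ can be computed so that $|p^\pm|\le B^{O(d)}(1+\|z\|_1)$.*

*Proof.* A branch contains at most $d$ rank extensions, each multiplying the volume by at most $B^3$. Each index extension divides it by at least $B$. The volume starts at $1$ and is always at least $1$. It is therefore at most $B^{3d}$, and the branch contains at most $3d$ index extensions.

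A module receives at most $n|Z|+1$ words. An exit has at most $(D+1)^2|Z|+(D+1)^{d+2}=B^{O(d)}$ extensions. Each list has $K(5dD)=B^{O(d)}$ entries. These bounds give the stated counts.

A context has at most $4d(d+1)|Z|=B^{O(d)}$ pumps. If $\Lambda\ne\{0\}$, choose a maximal independent set of their vectors and a nonzero maximal minor $\Delta$ of that set. Hadamard's inequality gives $|\Delta|\le B^{3d}$. By Cramer's rule, $\Delta$ times any pump vector is an integer combination of the chosen vectors.

Starting from any integer representation of $z$, we can therefore reduce all other coefficients modulo $|\Delta|$. Cramer's rule bounds the remaining coefficients by $B^{O(d)}(1+\|z\|_1)$. Finally, $|p|\le4dD$, and pump words have length at most $D$. □

Assume now that the phase is correct. Let $\bar{\mathcal V}(s)\in\mathbb Z^d$ be the sum of the vectors $\bar\ell$ along the target's run on $s$. In a context with word $p$ and lattice $\Lambda$, define the *signature* of $u$ as
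$$\bigl(q(pu),\ \bar{\mathcal V}(pu)+\Lambda\bigr).$$

**Lemma 7 (Sound Extension).** *Suppose a context is sound, $|u|=D$, and the prefixes of $u$ have distinct signatures. Then some extension along $u$ is sound.*

*Proof.* Among the $nB^2+1$ prefixes, at least $B^2+1$ reach the same target state after $p$. Let $i$ be the first of their indices. For each of these indices $j$, put
$$x_j=\bar{\mathcal V}(pu_{:j})-\bar{\mathcal V}(pu_{:i})\in Z.$$
The word $u_{i:j}$ is a loop of weight $\pi(x_j)$, and the $x_j$ are distinct modulo $\Lambda$. If some $x_j$ lies outside $\widehat\Lambda$, it gives a sound rank extension.

Otherwise they give more than $B^2$ elements of the finite abelian group $T=\widehat\Lambda/\Lambda$. Every quotient of $T$ is generated by $d$ elements, so it has at most $s^d$ elements of order dividing $s$. With $\tau=B^{1/(d+1)}$, it therefore has at most $\tau^{d+1}=B$ elements of order at most $\tau$.

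Start with the subgroup $U=\{0\}$. While $|U|<B$, the $x_j$ have more than $B$ images in $T/U$. One has order above $\tau$, and adjoining it multiplies $|U|$ by more than $\tau$. At most $d+1$ choices give $|U|\ge B$.

Use these indices in an index extension. By (2), the test for $j$ and $\beta$ passes exactly when $\eta\pi(x_j)=\eta\pi(\beta)$. Every added pump is thus sound, and $\beta=x_j$ is among those added. The index is at least $|U|\ge B$. □

**Lemma 8 (Safety).** *In the correct phase, every closed tree has a safe start position.*

*Proof.* Call a merge $(w,u',z)$ *true* if $\mathcal V(pws)=\mathcal V(pu's)+\pi(z)$ for every $s$.

*A sound module never loses a true merge.* A merge is deleted only when the test before its use passes and the test after it fails. By (2), these two outcomes exhibit a suffix on which the merge is false.

*A sound module never loses the entry $\mathcal V(pu)$ from the list of $u$.* This entry is initially present because $|pu|+1\le5dD$. Suppose counterexample processing deletes $v$ from the list of $u$ in a sound module. Its ancestors are sound because pumps are inherited. Chaining (2) through the passing tests gives
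$$\mathcal V(c)=\mathcal V(pu)+\pi(z_0+\dots+z_j).$$
Since $H(c)\ne\mathcal V(c)$, equation (3) gives $v\ne\mathcal V(pu)$.

*The words in $S$ of a sound module have distinct signatures.* Suppose a frontier word $w$ shares its signature with $u'\in S$. Then $z=\bar{\mathcal V}(pw)-\bar{\mathcal V}(pu')$ belongs to $\Lambda$ and has norm at most $2DW=B^3$. The merge $(w,u',z)$ is true and hence available, so $w$ is not added.

Since $\bar{\mathcal V}(pu)-\bar{\mathcal V}(p)\in Z$ for $u\in S$, it follows that $|S|\le n|Z|$. No sound module is discarded. By Lemma 7, each of its exits has a sound child.

Consider all positions $(\kappa,u,\mathcal V(pu))$ in sound modules. On letter $a$, choose the target's label $L(q(pua))$. If $\mathrm{next}(u,a)=(u',z)$, the new value is
$$\mathcal V(pua)-\pi(z)=\mathcal V(pu').$$
This is immediate when $ua\in S$, and follows from availability and (2) otherwise. At an exit, choose a sound child. These positions form a safe set containing $(\text{root},\varepsilon,\mathcal V(\varepsilon))$. □
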